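# Geometric fairness from a single Lyapunov identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion on a graph can preserve the component of a signal that encodes a sensitive attribute. Pérez-Peralta, Benítez-Peña, Kolic and Lillo proposed three modifications of the time-dependent sheaf Laplacian to remove it. Their main theorem states that this component tends to zero, and its proof combines three estimates with Barbălat's lemma. We prove the theorem by differentiating one quadratic function and completing a square. The only fact about limits that we use is that a nonnegative nonincreasing function converges. The argument needs a weaker boundedness assumption, and it bounds the bias at a given time by the squared norm lost just before that time. We also show by example that the spectral hypotheses of the original proof cannot be omitted.

## 1. Introduction

Neural Sheaf Diffusion (Bodnar et al., 2022) is built on a heat equation whose Laplacian changes with time. Pérez-Peralta et al. (2026) call such an equation *geometrically fair* if every solution $x_t$ satisfies $\langle z,x_t\rangle\to0$, where the unit vector $z$ encodes a sensitive attribute. Their main result, Proposition 1 of that paper, asserts this property for three modified Laplacians.

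The difficulty is the time dependence. The eigenvectors move, so the equation cannot be solved one frequency at a time, and the bias $|\langle z,x_t\rangle|$ need not decrease. The usual energy estimate controls only its square integral. The original proof therefore needs further estimates and Barbălat's lemma to exclude narrow spikes.

**Contributions.** We bound the bias pointwise from the start. For a suitable $\mu>0$ and every starting time $t$, the function
$$
s\longmapsto \tfrac12\|x_{t+s}\|^2+\mu s\,\langle z,x_{t+s}\rangle^2
$$
is nonincreasing on an interval of fixed length. Comparing its values at the two endpoints proves the theorem. This proof has three advantages:

- **Simplicity:** One identity replaces the orbit bound, the integral estimate, the derivative estimate and Barbălat's lemma.
- **Generality:** Only the energy of the single vector $z$ has to be bounded, rather than the norm of the operator.
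- **Explicitness:** Convergence follows from an inequality with explicit constants, valid at finite times.

**Structure.** Section 2 compares the argument with earlier work, and Section 3 fixes the setting. Section 4 states the results, Section 5 shows why hypotheses are needed for the spectral methods, and Section 6 concludes. Appendix A contains the proofs, beginning with that of the main theorem.

## 2. Related work

**Geometric fairness.** The definitions, the three methods and the theorem are due to Pérez-Peralta et al. (2026), whose proof is the only one we know of. The observation that all three methods reduce to the inequality $x^\top M(t)x\ge\mu\langle z,x\rangle^2$ is also theirs. We keep this reduction and reprove it. What we replace is the dynamical argument, their Lemmas 1 and 2.

**Barbălat-type lemmas.** The original proof invokes Theorem 5 of Farkas and Wegner (2016), in a case due to Tao (1997): if $f\in L^2(0,\infty)$ has bounded derivative, then $f\to0$. The shortest way we know to make that route self-contained is to show that $|f|^3$ has an integrable derivative, deduce that it has a limit, and use $f\in L^2$ to identify the limit (compare Farkas and Wegner, 2016, Lemma 6, and Sun, 2023, Remark 3). This still requires all three preliminary estimates. Karafyllis and Chaillet (2020) relax the derivative bound to a one-sided bound, but their lemma also starts from an integral estimate. Our proof uses neither integrability of the bias nor a bound on its derivative.

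**Lyapunov functions.** We borrow two classical ideas. The first is the time weight in the potential $\frac12\|x-x^*\|^2+t\,(f(x)-f(x^*))$ for gradient methods with a fixed convex objective $f$; see Bansal and Gupta (2019) for a survey. The second is to measure the decrease of $\|x\|^2$ over time windows, as in the stability theory of $\dot x=-M(t)x$ under persistent excitation (Morgan and Narendra, 1977).

Here the objective $\frac12x^\top M(t)x$ varies arbitrarily with time, so the classical potential need not decrease, and the full state need not tend to zero. Our adjustment is to put the time weight on the fixed quadratic form $\mu\langle z,x\rangle^2$. On a short window, the resulting cross term is absorbed by a square.

## 3. Background

**Diffusion.** All matrices are real and symmetric unless stated otherwise, and $A\succeq B$ means that $A-B$ is positive semidefinite. A normalized sheaf Laplacian $L(t)$ satisfies $0\preceq L(t)\preceq2I$ (Bodnar et al., 2022), and the proofs need no other property of sheaves. We study
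$$
\dot x_t=-M(t)\,x_t,\qquad x_t\in\mathbb R^m,\quad t\ge0, \tag{1}
$$
where $M(t)$ is a modification of $L(t)$. Solutions are locally absolutely continuous and satisfy (1) almost everywhere, so $M(t)$ need not be continuous.

**Definition 1.** Fix a unit vector $z$ and put $F_z(t)=|z^\top x_t|$. System (1) is *geometrically fair* if $F_z(t)\to0$ along every solution.

**Definition 2.** An eigenpair $(\lambda,v)$ of a matrix is *biased* if $z^\top v\ne0$. In that case $\lambda$ is called a *biased eigenvalue*.

**The three methods.** Let $(\lambda_j,v_j)_{j=1}^m$ be orthonormal eigenpairs of $L(t)$, and let $J_t$ index some of the biased ones. All gains and widths below are positive.

- Fair Vector Projection (FVP) takes $M(t)=L(t)+\gamma zz^\top$.
- Fair Spectral Projection (FSP) takes $M(t)=L(t)+\sum_{j\in J_t}\gamma_{t,j}v_jv_j^\top$.
- Fair Spectral Filter (FSF) takes $M(t)=P_t(L(t))$, where the polynomial $P_t$, which includes any rescaling of the spectrum, approximates
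$$
\Phi_t(\lambda)=\lambda+\sum_{j\in J_t}\gamma_j\exp\Big(-\frac{(\lambda-\lambda_j)^2}{2\sigma_j^2}\Big).
$$

## 4. Geometric fairness of the three methods

The following is the main theorem. Case (a) concerns FVP, with $\mu=\gamma$, and case (b) concerns FSP and FSF.

**Proposition 1.** *Let $\mu,K>0$, and suppose that one of the following holds for all $t>0$:*

*(a) $M(t)=L(t)+\mu zz^\top$, where $L(t)\succeq0$ and $z^\top L(t)z\le K$;*

*(b) $M(t)\succeq0$, $z^\top M(t)z\le K$, and every biased eigenvalue of $M(t)$ is at least $\mu$.*

*Then system (1) is geometrically fair. Moreover, every solution satisfies*
$$
2\mu\tau\,F_z(t+\tau)^2\le\|x_t\|^2-\|x_{t+\tau}\|^2\qquad(t\ge0,\ \ 0\le\tau\le2/K). \tag{2}
$$

Pérez-Peralta et al. (2026) state their theorem without hypotheses in the main text and give its precise form in Propositions 5 and 6 of their appendix. Those two propositions are cases (a) and (b), under the stronger assumptions $\|L(t)\|\le K$ and $\|M(t)\|\le K$ respectively. Proposition 1 therefore contains both in full. Read literally with no hypotheses, the statement is true for FVP but false for FSP and FSF, as Section 5 shows.

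For FVP on a normalized sheaf Laplacian we may always take $K=2$, so that for every $\gamma>0$,
$$
F_z(t+1)^2\le\frac{\|x_t\|^2-\|x_{t+1}\|^2}{2\gamma}.
$$

Hypothesis (b) is assumed, rather than derived, in the original proof. The next statement shows how to guarantee it. It is a supplement and plays no part in the proof of Proposition 1.

**Proposition 2.** *Let $0\preceq L(t)\preceq2I$. Hypothesis (b) holds, for some $K$, in each of the following cases.*

*(i) In FSP, the gains lie in a fixed interval $[\gamma_-,\gamma_+]\subset(0,\infty)$, and $J_t$ contains every biased pair $(\lambda_j,v_j)$ with $\lambda_j$ below a fixed $\delta>0$. Here $\mu=\min\{\delta,\gamma_-\}$.*

*(ii) In FSF, the peaks have a fixed height $\gamma$ and width $\sigma$, and $J_t$ contains a biased pair of smallest eigenvalue. In addition, $P_t\ge0$ and $|P_t-\Phi_t|\le c/2$ on $[0,2]$, where $c=\min\{\sigma,\gamma/\sqrt e\}$. Here $\mu=c/2$.*

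A polynomial as in (ii) is obtained by approximating $\Phi_t$ within $c/4$ and adding $c/4$.

## 5. Examples

**FSP without a gap.** Selecting the $k$ lowest biased eigenpairs does not ensure fairness for any fixed $k$. Choose $r$ with $2^r-1>k$, and take the hypercube graph on $\{\pm1\}^{r+1}$ with one-dimensional stalks. On each edge in direction $i$, let both restriction maps be $\sqrt{w_i}$, where
$$
w_i=2^{\,i-r-2}e^{-t}\quad(1\le i\le r),\qquad w_{r+1}=1-\sum_{i\le r}w_i>\tfrac12 .
$$
Every weighted degree is $1$, so $L(t)$ is the graph Laplacian with edge weights $w_i$. Its eigenvectors are $\chi_S(u)=\prod_{i\in S}u_i$ for $S\subseteq\{1,\dots,r+1\}$, with pairwise distinct eigenvalues $2\sum_{i\in S}w_i$.

Let $z$ be the centered and normalized indicator of one node, which is the statistical parity vector of that one-node group. Every $\chi_S$ with $S\neq\emptyset$ is then biased. The eigenvalue of $\chi_{\{1,\dots,r\}}$ is less than $e^{-t}$ and is the $(2^r-1)$-th smallest biased eigenvalue, so FSP leaves it unchanged. The solution starting from this eigenvector satisfies $F_z(t)\ge F_z(0)/e>0$ for all $t$.

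**FSF without positivity.** Take the trivial sheaf on a single edge, and let $z=(1,0)^\top$. Both eigenvalues, $0$ and $2$, are biased. Place one peak of height $\gamma$ and width $1/2$ at $2$. Let $P$ be the linear interpolant of $\Phi$ at the Chebyshev nodes $a=1-1/\sqrt2$ and $b=1+1/\sqrt2$. Then
$$
P(0)=\gamma\,\frac{b\,e^{-2b^2}-a\,e^{-2a^2}}{b-a}<0 ,
$$
and the solution with $x_0=(1,1)^\top$ has $F_z(t)=e^{-P(0)t}\to\infty$.

## 6. Conclusion

**Conclusions.** Under the hypotheses of Proposition 1, a solution can be biased at a given time only if its squared norm has just dropped by a corresponding amount. These drops tend to zero, so the bias does too.

**Limitations and future work.** The theorem concerns continuous time. It does not extend without restriction to the Euler scheme with unit step, which is the subject of a separate claim in Pérez-Peralta et al. (2026, Proposition 3). Indeed, on a single edge with $z=(1,-1)^\top/\sqrt2$, each unit step of FVP multiplies $z$ by $-(1+\gamma)$. It would be useful to find an analogue of (2) for network layers with weights and nonlinear activations.

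## Impact statement

These results concern a linear proxy for bias in a diffusion equation. They do not certify the fairness of the decisions made by a trained classifier.

## Appendix A. Proofs of Section 4

**Proof of Proposition 1.** Put $A(t)=M(t)-\mu zz^\top$. In both cases $z^\top Az\le K$, and we claim that $A\succeq0$. In case (a) this is the hypothesis. In case (b), let $\Pi$ be the orthogonal projector onto the sum of the eigenspaces of $M$ with eigenvalue at least $\mu$. The other eigenspaces are orthogonal to the unit vector $z$, so $z$ lies in the range of $\Pi$. Hence $M\succeq\mu\Pi\succeq\mu zz^\top$.

Fix $t\ge0$, and abbreviate $x=x_{t+s}$, $y=z^\top x_{t+s}$ and $A=A(t+s)$. Then $\dot x=-Ax-\mu yz$ and $\dot y=-z^\top Ax-\mu y$. For almost every $s\in[0,2/K]$,
$$
\begin{aligned}
\frac{d}{ds}\Big(\tfrac12\|x\|^2+\mu s\,y^2\Big)
&=-x^\top Ax-2\mu s\,y\,z^\top Ax-2\mu^2s\,y^2\\
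&=-(x+\mu syz)^\top A\,(x+\mu syz)-\mu^2s\,(2-s\,z^\top Az)\,y^2\ \le\ 0 .
\end{aligned}\tag{3}
$$
Comparing $s=0$ with $s=\tau$ gives (2).

By (2), the nonnegative function $\|x_t\|^2$ is nonincreasing, so it converges. With $\tau=2/K$, the right side of (2) therefore tends to zero as $t\to\infty$. Thus $F_z(t)\to0$. ∎

**Remark 1 (speed).** The rate in Proposition 2 of Pérez-Peralta et al. (2026) is also recovered. Suppose that $\|A(t)\|\le\Lambda$, which holds whenever $\|M(t)\|\le\Lambda$. Then $|\dot y+\mu y|\le\Lambda\|x_0\|$. An integrating factor, as in their proof, gives $F_z(t)\le e^{-\mu t}F_z(0)+\Lambda\|x_0\|/\mu$.

**Remark 2 (symmetry).** The second line of (3) uses symmetry, which all three methods have. The same function also handles a nonsymmetric $A$ with $v^\top Av\ge0$ for all $v$ and $\|A\|\le\Lambda$. In that case $\|x_t\|$ is still nonincreasing, and the first line of (3) is at most $\frac s2(z^\top Ax)^2\le\frac s2\Lambda^2\|x_0\|^2$. Integrating over $[0,\tau]$ gives $\limsup_{t\to\infty}F_z(t)^2\le\tau\Lambda^2\|x_0\|^2/(4\mu)$ for every $\tau>0$, so again $F_z(t)\to0$.

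**Proof of Proposition 2.** In both cases $M(t)$ is diagonal in the basis $(v_j)$, with nonnegative entries. Its biased eigenvalues are the entries for which $z^\top v_j\neq0$.

(i) A biased entry is at least $\gamma_-$ if $\lambda_j<\delta$, and at least $\delta$ otherwise. All entries are at most $K=2+\gamma_+$.

(ii) Let $\lambda_*$ be the smallest biased eigenvalue of $L(t)$, and let $\lambda$ be any biased eigenvalue. If $\lambda\ge\sigma$, then $\Phi_t(\lambda)\ge\sigma$. Otherwise $0\le\lambda-\lambda_*<\sigma$, and the peak at $\lambda_*$ gives $\Phi_t(\lambda)\ge\gamma/\sqrt e$. In either case $P_t(\lambda)\ge c-c/2=c/2$. All entries are at most $K=2+m\gamma+c/2$. ∎
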